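# The Least Number of Median Queries That Can Compromise a Data Base

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A data base holds $n$ real numbers, not necessarily distinct. It reports medians of sets of $k$ entries, $k$ odd, provided that no two of the sets share more than $r$ entries. Reiss asked for the least number of such queries that can ever disclose an entry. For $r=1$ and $n\ge k^2-2k+4$ he placed it between $3(k+1)/4$ and $3k-5$. We show that it is exactly $2k-1$ for all sufficiently large $k$. For large $k$ and $n$ we also find it to within two queries for every $r$, and exactly when $r\le k^{1/9}$ or $r$ divides $k-1$. Finally, if $n\le(1-5k^{-1/5})k^2/r$, then no number of queries discloses anything. This threshold is asymptotically sharp for $r=o(k)$.

## 1. Introduction

A statistical data base should describe groups without revealing individuals. One way to attempt this, due to Dobkin, Jones and Lipton [3], is to fix the size of a query, limit the overlap between queries, and stop answering after a set number of them. The administrator then needs to know the largest number that is safe.

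For means, safety depends only on which sets are queried. For medians it also depends on the responses, so a safe limit must allow for the data most favorable to the intruder. Reiss [6] introduced the corresponding security measure and bounded it within a factor of four for overlap one. We know of no later improvement of those bounds.

This paper closes the gap for large queries. The main result is that, for large odd $k$ and every overlap $r$, fewer than $(2k-1)/r$ median queries cannot determine an entry, or even confine one to a bounded interval. This is the same lower bound that Reiss proved for means by linear algebra. For medians we prove it by building data bases that fit arbitrary responses, and we show that it is within two queries of the truth when the data base is large enough.

## 2. An Example

Take $k=5$ and the nineteen entries of figure 1.

```
    +1  +1  -1  -1
    -1  -1  +1  +1        y  = -1
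    +1  +1  -1  -1        y' = +1
    -1  -1  +1  +1        x  =  0
```

*Figure 1: A data base compromised by nine queries.*

The user asks for the median of each row together with $y$, of each column together with $y'$, and of the main diagonal together with $x$. Any two of these sets share at most one entry. The responses are $-1$ for the rows, $+1$ for the columns and $0$ for the diagonal.

The user now knows that each row has at least two entries $\le-1$ and each column at least two entries $\ge1$. This accounts for all sixteen entries of the grid, so none of them is $0$. A median is one of the values queried, and therefore $x=0$.

Our lower bound rests on showing that every short successful attack must resemble this grid.

## 3. The Model

Throughout, $k=2s+1\ge3$, $1\le r<k$, and
$$c=\lceil (k-1)/r\rceil .$$
A data base assigns a real value to each of $n$ elements. A sequence of queries $Q_1,\dots,Q_t$ is *allowed* if each $Q_i$ is a set of $k$ elements and $|Q_i\cap Q_j|\le r$ for $i\ne j$. A data base is *consistent* with responses $m_1,\dots,m_t$ if each $Q_i$ has median $m_i$. Equivalently, at most $s$ elements of $Q_i$ are strictly above $m_i$ and at most $s$ are strictly below it.

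**Definition:** The queries *compromise* a data base if some element has the same value in all data bases that give the same responses. $M(n,k,r)$ is the least length of an allowed sequence that compromises some data base of size $n$. It is infinite if there is no such sequence.

Reiss [6, section 7] showed that three queries suffice when the overlap is unlimited, and proved

a) $M(n,k,1)\ge \frac34(k+1)$,

b) $M(n,k,1)\le 3k-5$ for $n\ge k^2-2k+4$.

The median attacks of [2] and [3] concern a different measure, in which the values are distinct and the user must succeed on every data base.

We identify a query with its index and number the queries so that $m_1\le\dots\le m_t$. Elements in no query are ignored. For an element $e$ let $I(e)=\{i:e\in Q_i\}$ and $\deg e=|I(e)|$. Let $\mathrm{bot}(e)$ and $\mathrm{top}(e)$ be the least and greatest members of $I(e)$. With $K=k+r(t-1)$, the overlap condition gives
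$$\sum_{e\in Q_i}\deg e\le K,\qquad \sum_e(\deg e)^2\le tK. \tag{1}$$

**Definition:** The responses are *loose* if there is a data base in which every $Q_i$ has at most $s-1$ elements above $m_i$ and at most $s-1$ below it.

Such a data base remains consistent when any one element is changed arbitrarily. Loose responses therefore determine nothing.

We will use a standard orientation lemma (see Hakimi [4]).

**Lemma 1:** Let $g\ge0$ be an integer, and let a loopless multigraph have undirected edges and directed arcs. Suppose that for every vertex set $W$, the number of edges inside $W$ plus the number of arcs with head in $W$ is at most $g|W|$. Then the edges can be oriented so that every vertex is the head of at most $g$ edges and arcs together.

**Proof:** Give each vertex $g$ slots, less the number of arcs entering it. This number is nonnegative by the case $|W|=1$. The hypothesis is Hall's condition for matching every edge to a slot at one of its ends. ∎

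## 4. Loose Responses

We first give a bound that holds for every $k$. For $r=1$ it improves on a) above once $k\ge7$.

**Theorem 1:** $M(n,k,r)>(1+1/\sqrt2)\,(k-3)/r$.

**Proof:** Suppose $t\le(1+1/\sqrt2)(k-3)/r$. Take vertices $A_i$ and $B_i$ for $1\le i\le t$. For each element $e$ and each $i<j$ in $I(e)$, draw an edge $A_iB_j$ labelled $e$.

Consider a set of $w$ vertices. If $w\le t$, it spans at most $rw^2/4\le rtw/4$ edges. If $w>t$, at least $w-t$ indices occur on both sides, so it spans at most
$$r\Big(\frac{w^2}4-\frac{(w-t)^2}2\Big)=rw\Big(t-\frac w4-\frac{t^2}{2w}\Big)$$
edges. Both quantities are at most $(1-1/\sqrt2)rtw\le(s-1)w$. Orient the edges by lemma 1 with $g=s-1$.

For each $e$, let $\ell$ be the least index in $I(e)$ such that no edge labelled $e$ enters $A_\ell$. The index $\mathrm{top}(e)$ has this property, so $\ell$ exists. Give $e$ the value $m_\ell$, and let $i\in I(e)$. If $e$ is above $m_i$, then $i<\ell$ and an edge labelled $e$ enters $A_i$. If $e$ is below $m_i$, then $i>\ell$ and the edge $A_\ell B_i$ labelled $e$ enters $B_i$. Hence the responses are loose. ∎

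To go further we relax the problem. A *mixed data base* gives each element a probability distribution on $\{m_1,\dots,m_t\}$. The two *loads* of $Q_i$ are the expected numbers of its elements above and below $m_i$. Put
$$\sigma=\sqrt{2K}+3/2 .$$
The next lemma is a weighted form of the rounding argument of Beck and Fiala [1].

**Lemma 2:** If some mixed data base has all loads at most $k/2-\sigma$, then the responses are loose.

**Proof:** Let $U$ be the set of elements whose distribution is not concentrated on one value. Initially all queries are *active*. While $U$ is nonempty we take one of two steps.

Suppose $|U|$ exceeds twice the number of active queries. For each element of $U$ choose two values in its support, and regard the probability shifted between them as an unknown. Some nonzero choice of shifts preserves both loads of every active query. Move in that direction until a support shrinks.

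Otherwise there is an active query, and
$$\sum_{i\text{ active}}\ \sum_{e\in Q_i\cap U}\frac1{\deg e}\le|U| .$$
So for some active $i$ the inner sum is at most $2$. By (1) and Cauchy–Schwarz, $|Q_i\cap U|^2\le2K$. Declare $i$ inactive. From now on each of its loads changes by at most $\sqrt{2K}$ in total.

The process ends with an ordinary data base whose loads are at most $k/2-3/2=s-1$. ∎

For nonnegative weights $a_i,b_i$ write $a(e)=\sum_{i\in I(e)}a_i$, and similarly for other weights. Define the *cost* of $e$ by
$$C_{a,b}(e)=\min_{\theta\in\{m_1,\dots,m_t\}}\Big(\sum_{i\in I(e),\,m_i<\theta}a_i+\sum_{i\in I(e),\,m_i>\theta}b_i\Big).$$
The choices $\theta=m_{\mathrm{top}(e)}$ and $\theta=m_{\mathrm{bot}(e)}$ give
$$C_{a,b}(e)\le a(e)-a_{\mathrm{top}(e)},\qquad C_{a,b}(e)\le b(e)-b_{\mathrm{bot}(e)}. \tag{2}$$

**Lemma 3:** If the responses are not loose, there are nonnegative weights with $a_ib_i=0$ for all $i$ whose total $\omega=\sum_i(a_i+b_i)$ satisfies
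$$\sum_eC_{a,b}(e)>\frac{k\omega}2-\sigma,\qquad \omega>\frac{k^2/K-2\sigma}{2k}. \tag{3}$$

**Proof:** By lemma 2, every mixed data base has a load exceeding $k/2-\sigma$. The minimax theorem gives nonnegative weights $\alpha_i,\beta_i$ of total $1$ with
$$\sum_eC_{\alpha,\beta}(e)>k/2-\sigma .$$
Put $\mu_i=\min(\alpha_i,\beta_i)$, $a_i=\alpha_i-\mu_i$ and $b_i=\beta_i-\mu_i$. Then $\sum_i\mu_i=(1-\omega)/2$. Summing $C_{\alpha,\beta}(e)\le\mu(e)+C_{a,b}(e)$ over $e$ gives the first inequality.

For the second, take $\theta=m_i$ for the $i\in I(e)$ with the largest $\mu_i$. This shows
$$C_{\alpha,\beta}(e)\le\mu(e)-\frac{\mu(e)}{\deg e}+a(e)+b(e).$$
Let $h=k^2/K\le k$. By (1) and Cauchy–Schwarz, $\sum_{e\in Q_i}1/\deg e\ge h$ for each $i$. Summing over $e$,
$$k/2-\sigma<(k-h)(1-\omega)/2+k\omega .$$
Hence $h-2\sigma<(k+h)\omega\le2k\omega$. ∎

As a first consequence, a small data base needs no limit on the number of queries.

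**Theorem 2:** $M(n,k,r)=\infty$ for $n\le(1-5k^{-1/5})\,k^2/r$.

**Proof:** Let $\varepsilon=5k^{-1/5}$, which we may assume is less than $1$. By (1),
$$(kt)^2=\Big(\sum_e\deg e\Big)^2\le ntK ,$$
as in Johnson's bound [5]. Hence $rt\le(1-\varepsilon)K$, and since $K\le k+rt$ we get $K\le k/\varepsilon$. As $\varepsilon^{5/2}\sqrt k>48$,
$$\sigma\le3\sqrt{k/\varepsilon}<\varepsilon^2k/16 .$$

Suppose the responses are not loose, and take the weights of lemma 3. Then $\omega>\varepsilon/4$. Since $a_ib_i=0$,
$$\sum_ea(e)b(e)\le r\sum_{i\ne j}a_ib_j\le r\omega^2/4 .$$
By (2) and Cauchy–Schwarz,
$$\sum_eC_{a,b}(e)\le\sum_e\sqrt{a(e)b(e)}\le\sqrt{nr}\,\frac\omega2\le\Big(1-\frac\varepsilon2\Big)\frac{k\omega}2 .$$
With (3) this gives $\sigma>\varepsilon k\omega/4>\varepsilon^2k/16$, a contradiction. ∎

## 5. The Sharp Lower Bound

Rounding loses about $\sqrt k$ in each load, so lemma 2 cannot give an exact result by itself. We show next that when it fails for a short sequence, the queries nearly form a grid. All constants implied by $O(\cdot)$ are absolute.

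**Lemma 4:** Let $k$ be sufficiently large and $rt\le2k+\sqrt k$, and suppose the responses are not loose. Then there are a positive integer $L=O(k^{7/8})$ and disjoint sets of queries $P_0,R_0$ such that

a) $r|P_0|\le k+L$ and $r|R_0|\le k+L$;

b) $r(t-|P_0|-|R_0|)<L$;

c) each query of $P_0\cup R_0$ has more than $k-L$ elements $e$ for which $I(e)=\{i,j\}$ with $i\in P_0$, $j\in R_0$ and $i<j$.

**Proof:** Here $K\le4k$ and $\sigma=O(\sqrt k)$. The weights of lemma 3 therefore satisfy $\omega>1/10$ and $\sum_eC_{a,b}(e)>(k/2-10\sigma)\omega$. The minimum of two nonnegative numbers is subadditive in each of them, so (2) gives
$$C_{a,b}(e)\le\min(a(e),b(e))\le\sum_{i,j\in I(e)}\min(a_i,b_j).$$
Add twice this inequality to the two inequalities (2) and sum over $e$. The result is
$$(k-40\sigma)\omega+\sum_e\big(a_{\mathrm{top}(e)}+b_{\mathrm{bot}(e)}\big)<2\sum_e\sum_{i,j\in I(e)}\min(a_i,b_j). \tag{4}$$

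For $\lambda>0$ let $P=\{i:a_i>\lambda\}$ and $R=\{j:b_j>\lambda\}$. These sets are disjoint. Put $w=|P|+|R|$, $u_e=|I(e)\cap P|$, $v_e=|I(e)\cap R|$, and
$$\tau=|\{e:\mathrm{top}(e)\in P\}|+|\{e:\mathrm{bot}(e)\in R\}| .$$
The two sides of (4) are the integrals over $\lambda$ of $(k-40\sigma)w+\tau$ and of $2\sum_eu_ev_e$. So we may fix $\lambda$ with
$$(k-40\sigma)w+\tau<2\sum_eu_ev_e\le rw^2/2 . \tag{5}$$
It follows that $rw>2k-80\sigma$. Since $rt\le2k+\sqrt k$, we obtain $t-w=O(t/\sqrt k)$ and $\tau=O(t\sqrt k)$.

Call $e$ *regular* if $I(e)\subseteq P\cup R$, $\mathrm{bot}(e)\in P$ and $\mathrm{top}(e)\in R$. At most $k(t-w)+\tau=O(t\sqrt k)$ elements are irregular. By (1) and Cauchy–Schwarz their degrees sum to $O(tk^{3/4})$. All degrees together sum to $kt$, so (5) gives
$$\sum_{e\text{ regular}}(2u_ev_e-\deg e)\le rt^2/2-kt+O(tk^{3/4})\le O(tk^{3/4}).$$
A regular element has $u_e,v_e\ge1$, so its term is at least $\deg e-2$. This is at least $(\deg e)/3$ when $\deg e\ge3$.

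Call a regular element of degree two a *link*. We have shown that the elements that are not links have total degree $O(tk^{3/4})$. Discard every query containing more than $k^{7/8}$ of them. This discards $O(tk^{-1/8})$ queries, including all those outside $P\cup R$. Let $P_0$ and $R_0$ be what remains of $P$ and $R$.

Part b) now holds for a suitable $L=O(k^{7/8})$. A remaining query shares $O(k^{7/8})$ elements with discarded ones, which gives c) after enlarging $L$. Finally, there are at most $kt/2$ links, and each lies in just one query of $P$. Hence $|P_0|(k-k^{7/8})\le kt/2$. The same holds for $R_0$, and a) follows after enlarging $L$ once more. ∎

We can now prove the main result.

**Theorem 3:** There is a constant $k_0$ such that for all odd $k\ge k_0$ and all $n$,

a) $M(n,k,r)\ge(2k-1)/r$ for $1\le r<k$;

b) $M(n,k,r)\ge2c$ for $r\le k^{1/9}$.

In fact, suppose an allowed sequence is shorter than a bound that applies to it. Then for any real responses and any element $x$, there are consistent data bases in which $x$ has arbitrarily large absolute value.

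**Proof:** We have $r(c-1)\le2s-1$. So it suffices to treat two cases:

(A) $rt\le4s$;

(B) $2\le r\le k^{1/9}$ and $t=2c-1$.

We may assume that $x$ lies in a query and that the responses are not loose. Take $P_0,R_0,L$ from lemma 4. Call the queries of $P_0\cup R_0$ *central* and the others *exceptional*. We will fix the values of the elements that do not fit the grid, and then choose the rest by lemma 1.

*Step 1. Classifying the queries.* An element of an exceptional query is *clean* if it is not $x$ and lies in no other exceptional query. By lemma 4b), an exceptional query has at most $L$ elements that are not clean. Put
$$\Delta(e)=|I(e)\cap P_0|-|I(e)\cap R_0| .$$
Let $R$ consist of $R_0$ and the exceptional queries having at least $s+3L$ clean elements with $\Delta>0$. Let $P$ consist of $P_0$ and the exceptional queries having at least $s+3L$ clean elements with $\Delta<0$. These sets are disjoint. Let $Z$ be the set of remaining queries.

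We build a multigraph whose vertices are the queries. An element $e\ne x$ is an *edge* joining $i$ and $j$ if $I(e)=\{i,j\}$, $i\in P$, $j\in R$, and at least one of $i,j$ is central. A central query has at most $L$ elements that are not edges.

*Step 2. Elements that are not edges.* Call such an element *low* if $|I(e)\cap P|>|I(e)\cap R|$, and *high* if the reverse inequality holds. Break ties as follows.

- A clean element of an exceptional query in $R$ is low.
- A clean element of an exceptional query in $P$ is high.
- In a query of $Z$, break ties among the clean elements so that at most $s+3L$ clean elements are low and at most $s+3L$ are high. This is possible by the definition of $Z$.
- Other ties are broken arbitrarily.

Give a low element the value $m_{\mathrm{bot}(e)}$ and a high element the value $m_{\mathrm{top}(e)}$. The exception is $x$, which gets any value below $m_1$ if it is low and any value above $m_t$ if it is high.

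For each low element, draw an arc into every member of $I(e)\cap R$, with distinct tails in $I(e)\cap P$. For each high element, draw an arc into every member of $I(e)\cap P$, with distinct tails in $I(e)\cap R$. A clean low element has $\Delta\ge0$ and a clean high element has $\Delta\le0$. So for clean elements we can, and do, use only central tails.

Now let $z\in Z$. It has at least $s+1-4L\ge2k/5$ clean low elements, and the same bound holds for its clean high elements. From each of these two classes take $4L$ elements of least degree and *reset* their values to $m_z$. For each reset element $e$, replace its arcs by arcs from $z$ to all other members of $I(e)$, which are central. By (1), each class has average degree at most $10$, so at most $80L$ arcs leave $z$.

The query $z$ now has at least $s+1$ elements $\le m_z$ and at least $s+1$ elements $\ge m_z$. Thus every query in $Z$ has the right median.

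*Step 3. Counting arcs.* Let $F=80L$. We claim:

(i) every query is the tail of at most $F$ arcs;

(ii) a central query is the head of at most $L$ arcs;

(iii) an exceptional query in $P\cup R$ is the head of at most $s$ arcs.

Each element contributes at most one edge or arc at a given query of $P\cup R$. This, with the choice of tails in step 2, proves (i) and (ii).

For (iii), let $j\in R$ be exceptional. Each of its clean elements with $\Delta>0$ lies in a query of $P_0$, and those that are not edges lie in at least two. Let $N$ count the latter. By lemma 4a),
$$s+3L+N\le r|P_0|\le k+L ,$$
so $N\le s+1-2L$. These $N$ elements are exactly the clean low elements of $j$. Hence at most $N+L\le s$ arcs enter $j$. The argument for $P$ is symmetric.

*Step 4. Orienting the edges.* Let $W\subseteq P\cup R$ have $w$ members. Let $N(W)$ count the edges inside $W$ and the arcs with head in $W$. We show that $N(W)\le sw$.

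First suppose $rw\le s-L$. Charge each arc to its head and each edge to a central end. A central query is charged at most $rw+L\le s$ times, and an exceptional query at most $s$ times.

Now suppose $rw>s-L$, so that $rw\ge8F$ for large $k$. An edge or arc with both ends in $W$ joins $P$ to $R$, and at most $r$ of them join any given pair. By (i),
$$N(W)\le rw^2/4+F(t-w). \tag{6}$$
In case (A) we have $s\ge rt/4$, so
$$sw-rw^2/4\ge rw(t-w)/4\ge F(t-w),$$
as required.

In case (B) we have $s\ge r(t-1)/4+1/2$, so
$$sw-rw^2/4\ge rw(t-1-w)/4+w/2 .$$
If $w\le t-2$, the right side is at least $rw(t-w)/8\ge F(t-w)$. If $w=t-1$, it equals $c-1\ge k^{8/9}-2\ge F$. In both situations (6) suffices. If $w=t$, then $Z$ is empty and every edge and arc joins $P$ to $R$. One of these two sets has at most $c-1$ members, and each member meets at most $k$ edges and arcs. Since $c\le s$,
$$N(W)\le(2s+1)(c-1)\le s(2c-1)=sw .$$

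No edge meets $Z$ and no arc enters it, so lemma 1 applies with $g=s$.

*Step 5. Values of the edges.* Let an edge join $i\in P$ to $j\in R$. If $m_i<m_j$, give it the response of its tail. If $m_i\ge m_j$, give it the value $m_j$ when $j$ is exceptional and $m_i$ otherwise. Every element $e\ne x$ now has a value between $m_{\mathrm{bot}(e)}$ and $m_{\mathrm{top}(e)}$.

Let $i\in P$. An element of $Q_i$ above $m_i$ is a high element, a reset element, or an edge with head $i$. Each of these contributes an arc or edge entering $i$, so there are at most $s$ of them.

It remains to find $s+1$ elements of $Q_i$ that are at least $m_i$. If $i$ is central, lemma 4c) gives at least $k-L$ elements $e\ne x$ with $\mathrm{bot}(e)=i$, and these serve. If $i$ is exceptional, take its clean elements with $\Delta<0$. There are at least $s+3L$ of them, none was reset, and each is high or is an edge. In either case its value is at least $m_i$.

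Thus $Q_i$ has median $m_i$. The argument for $R$ is symmetric. The data base is consistent for each of the values permitted to $x$ in step 2, and these values are unbounded. ∎

## 6. Upper Bounds

We now extend the example of section 2. Arranging queries as rows and columns goes back to the attacks on sums in [3].

**Theorem 4:** For odd $k\ge5$,

a) $M(n,k,r)\le2c+1$ for $n\ge c(k-1)+3$;

b) $M(n,k,r)\le2c$ for $n\ge c(k+1)$, if $r^2<k$ and $r$ does not divide $k-1$.

**Proof:** a) Take grid elements $g(i,\ell)$, where $i$ is a residue modulo $c$ and $0\le\ell<2s$. Place $g(i,\ell)$ in row $i$, column $i+\ell$ and *layer* $\ell$. A row and a column share at most $\lceil2s/c\rceil\le r$ elements. Give $s$ layers the value $+1$ and the other $s$ layers the value $-1$.

We need a set $T$ of $s$ positive and $s$ negative grid elements with at most $r$ in any row or column. Write $s=qc+p$ with $0\le p<c$. Put $q$ whole layers of each sign into $T$. If $p>0$, then $q<s$, and we take $p$ more elements from one further layer of each sign. We may choose these two layers and their signs first, as follows.

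- If $2p=c$, take $g(i,0)$ for even $i$ and $g(i,2)$ for odd $i$.
- Otherwise take $g(i,0)$ for $0\le i<p$ and $g(i,1)$ for $p\le i<2p$.

A row or column gains at most one element if $2p\le c$, and at most two otherwise. So it meets $T$ in at most $2q+\lceil2p/c\rceil=\lceil2s/c\rceil\le r$ elements.

Add elements $y=-1$, $y'=1$ and $x=0$. Query each row with $y$, each column with $y'$, and $T$ with $x$. The responses are $-1$, $1$ and $0$ respectively. In any consistent data base, each row has at least $s$ grid elements $\le-1$ and each column has at least $s$ grid elements $\ge1$. There are only $2sc$ grid elements, so none is $0$. The last response then forces $x=0$.

b) Let $\delta=2s-r(c-1)$. Then $1\le\delta<r\le c$. Number the rows and columns $0,\dots,c-1$, and put $r$ grid elements in each cell off the diagonal. Put none in cell $(0,0)$, put $\delta+1$ in each of the cells $(1,1),\dots,(\delta,\delta)$, and put $\delta$ in each remaining diagonal cell. This uses $2sc$ grid elements.

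Add $x$ to row $0$ and column $0$. Fill every row and column up to size $k$ with elements used nowhere else. We obtain $2c$ allowed queries on $c(k+1)-1$ elements. Prescribe the response $0$ for row $0$ and column $0$, the response $-1$ for the other rows, and $1$ for the other columns.

To see that these responses can occur, regard each grid element as an edge joining its row to its column. Any $w\le2c-2$ queries span at most $rw^2/4\le sw$ edges. Each query meets at least $r(c-1)\ge s$ edges, so the bound $sw$ also holds for $w=2c-1$. It holds with equality for $w=2c$. Orient the edges by lemma 1 with $g=s$, and give each edge the response of its tail. Give every other element the response of a query containing it. This data base is consistent.

In any consistent data base, each grid element is above the response of its row or below the response of its column. Each of the $2c$ queries can account for at most $s$ grid elements in this way, so each accounts for exactly $s$. Row $0$ then forces $x\le0$, and column $0$ forces $x\ge0$. ∎

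Theorems 3 and 4 together give the following.

**Corollary 5:** For all sufficiently large odd $k$,

a) $M(n,k,1)=2k-1$ for $n\ge k^2-2k+4$;

b) $M(n,k,r)=\lceil k/r\rceil+\lceil(k-1)/r\rceil$ for $n>c(k+1)$, if $r\le k^{1/9}$ or $r$ divides $k-1$;

c) $2c-1\le M(n,k,r)\le2c+1$ for $n\ge c(k-1)+3$ and every $r<k$.

## 7. Summary

For overlap one, large odd $k$ and $n\ge k^2-2k+4$, a data base can safely answer $2k-2$ median queries and no more. For general overlap with $r=o(k)$, the measure $M(n,k,r)$ changes abruptly with the size of the data base. For fixed $\varepsilon>0$ and large $k$, it is infinite when $n\le(1-\varepsilon)k^2/r$ and equals $2k/r+O(1)$ when $n\ge(1+\varepsilon)k^2/r$.

Several questions remain. We have not estimated $k_0$, and our proof would give a very large value. Some restriction on $k$ is necessary, since Reiss's upper bound gives four queries when $k=3$. We do not know whether $2k-1$ is the answer for every odd $k\ge5$. It also remains to decide among the three values of corollary 5c) for all large overlaps, and to find the exact size at which a data base first becomes open to compromise.

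## References

[1] J. Beck and T. Fiala, "Integer-making" theorems. *Discrete Applied Mathematics* 3 (1981), 1–8.

[2] R. A. DeMillo, D. Dobkin and R. J. Lipton, Even data bases that lie can be compromised. Yale University Research Report 67, 1976.

[3] D. Dobkin, A. K. Jones and R. J. Lipton, Secure databases: protection against user influence. *ACM Transactions on Database Systems* 4 (1979), 97–106.

[4] S. L. Hakimi, On the degrees of the vertices of a directed graph. *Journal of the Franklin Institute* 279 (1965), 290–308.

[5] S. M. Johnson, A new upper bound for error-correcting codes. *IRE Transactions on Information Theory* 8 (1962), 203–207.

[6] S. P. Reiss, Security in databases: a combinatorial study. *Journal of the ACM* 26 (1979), 45–57.
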